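# Freezing by weak static fields in diluted neural networks with adapting synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much learning is needed to stop damage spreading in a zero-temperature diluted network with clipped, adapting synapses. For connectivity $K$ and learning rate $q$, the relevant parameter is $\kappa=q\sqrt K$. In the limit $K\to\infty$ at fixed $\kappa$, we prove that a static Gaussian field of any positive variance, together with any $\kappa>0$, makes almost every neuron stop flipping, so that small damage stays small forever. For small $\kappa$ the activity dies out on the time scale $1/\kappa$. When the fields are purely static, all but a small fraction of the neurons freeze permanently in large finite networks too. This includes the case of fixed $q$, where damage spreading had been predicted. Without a static field, the limiting dynamics is chaotic for small $\kappa$ and frozen for large $\kappa$, and its long-time flip rate is either zero or bounded below by an absolute constant.

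PACS numbers: 87.10.+e, 05.20.-y

&nbsp;

Random networks with asymmetric synapses are typically chaotic, in the sense that two replicas started from nearby states drift apart. In diluted networks this damage spreading can be computed exactly [1,2]. Whether Hebbian learning removes the chaos has been asked in several settings. Daucé *et al.* [3] observed numerically that learning under a constant stimulus leads to a fixed point. Siri *et al.* [4] proved a bound on the Lyapunov exponent, which forces stability if the weights decay or the neurons saturate enough. Clark and Abbott [5] derived the mean-field theory of a random network with a decaying Hebbian trace, and found that weak plasticity only slows the chaos, while strong plasticity brings finite networks to rest; related theories are given in [6,7]. Diluted networks with the stochastic learning rule of [8] were introduced in [9]. Mannarelli, Nardulli and Stramaglia [10] studied damage spreading in such a network at fixed learning rate, in the presence of Gaussian random fields, and concluded that it occurs for every field variance. Their equations are the same whether the fields are drawn once or redrawn at every step. Here we ask how much learning stops damage spreading in that model, and we find that this distinction decides the answer. Our main result is that arbitrarily weak learning, on the scale $K^{-1/2}$, and an arbitrarily weak static field freeze the limiting dynamics completely, although neither does so alone. We know of no earlier proof of freezing at weak plasticity without weight decay or assumed saturation.

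We use the two-state model of [10]. Each of $N$ neurons $s_i=\pm1$ has $K$ inputs, drawn independently and uniformly among the $N$ sites, and each input has its own synapse $J_{ij}=\pm1$. At time $0$, neurons and synapses are independent fair signs. A time step begins with the parallel update

$$s_i(t+1)=\operatorname{sgn}h_i(t),\qquad h_i(t)=\frac1{\sqrt K}\sum_jJ_{ij}(t)s_j(t)+b_i+\xi_i(t),\tag1$$

where $\operatorname{sgn}0=1$. Then each synapse is overwritten by $s_i(t+1)s_j(t+1)$, independently with probability $q$. The fields are independent centered Gaussians. The static fields $b_i$ have variance $B\ge0$, and the fields $\xi_i(t)$ have variance $D\ge0$. We put $\sigma^2=1+B+D$.

A second replica has the same graph, initial synapses, fields and overwriting times, but each of its initial neurons is reversed independently with probability $d_0\in(0,1/2]$. The damage $d^N_t$ is the fraction of sites where the replicas differ. We consider the limit

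$$K\to\infty,\qquad \ln K/\ln N\to0,\qquad q\sqrt K\to\kappa ,\tag2$$

which includes the dilution assumed in [10].

A synapse that has just been overwritten transmits $J_{ij}s_j=s_i$. About $qK$ synapses are in this state, so the local field contains a term $q\sqrt K\,s_i$, which is absent from the equations of [10]. For $\kappa<\infty$ we show in the Appendix that, on any fixed time interval, the trajectory of a neuron converges in law to the process

$$s_{t+1}=\operatorname{sgn}h_t,\qquad h_t=\zeta_t+\kappa f_t,\qquad f_t=\sum_{u=1}^tC(t,u)s_u .\tag3$$

Here $\zeta$ is a centered Gaussian process, $s_0$ is an independent fair sign, and

$$C(t,u)=\langle s_ts_u\rangle,\qquad\langle\zeta_t\zeta_u\rangle=C(t,u)+B+D\delta_{tu}.\tag4$$

These equations determine $C$ step by step. The self-coupling has the form found in [5], but without a decay factor. The second replica $s'$ obeys (3) with a noise $\zeta'$, jointly Gaussian with $\zeta$, such that $\langle\zeta_t\zeta'_u\rangle=\langle s_ts'_u\rangle+B+D\delta_{tu}$. The limiting damage is $d_t=\Pr(s_t\ne s'_t)$. For $\kappa=0$ one recovers the familiar map

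$$d_{t+1}=\frac1\pi\arccos\left(1-2d_t/\sigma^2\right),\tag5$$

whose fixed point $d=0$ is unstable for all $B$ and $D$.

We say that the neuron *flips at $t$* if $s_{t+1}\neq s_t$. Let $p_t$ be the probability of this event, and put $\bar p_T=T^{-1}\sum_{t=1}^Tp_t$. The process is *frozen* if it almost surely flips only finitely many times.

**Theorem 1.** *Let $B>0$ and $D\ge0$. For every $\kappa\in(0,\infty)$ the process (3) is frozen, and $\sup_td_t\to0$ as $d_0\to0$. Moreover,*

$$p_t\ge\frac1{10\sigma^2}\ \text{ for }\ t\le\frac1{16\sigma\kappa},\qquad \bar p_T\le\varepsilon\ \text{ for }\ T\ge A\left(1+\frac1\kappa\right),$$

*where $\varepsilon>0$ is arbitrary and $A$ depends only on $B$, $D$ and $\varepsilon$.*

For small $\kappa$ the activity thus lasts for about $1/(q\sqrt K)$ steps. By then only a fraction of order $K^{-1/2}$ of the synapses has been overwritten. For purely static fields the conclusion holds in finite networks, uniformly in time.

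**Theorem 2.** *Let $D=0$, and let $\varphi_T$ be the expected fraction of neurons of the network (1) that flip at some time $t\ge T$. Take the limit (2).*

*(a) If $0<\kappa<\infty$ and (3) is frozen, in particular if $B>0$, then $\lim_{T\to\infty}\limsup_K\varphi_T=0$.*

*(b) If $\kappa=\infty$, in particular if $q>0$ is fixed, then $\varphi_1\to0$ for every $B\ge0$.*

*In both cases $\lim_{d_0\to0}\limsup_K\langle\sup_td^N_t\rangle=0$.*

At fixed $q$ the damage therefore makes one step of the map (5) and then stops. It does not approach the fixed point computed in [10]. Theorem 2 is proved in the Appendix.

We now prove Theorem 1, using three classical facts about a centered Gaussian vector.

* If all its covariances are nonnegative, any two nondecreasing square-integrable functions of it have nonnegative covariance (Pitt [11]).
* If it is standard and $\phi$ is Lipschitz, then $\langle\phi^2\ln\phi^2\rangle-\langle\phi^2\rangle\ln\langle\phi^2\rangle\le2\langle|\nabla\phi|^2\rangle$ (Gross [12]), and $\operatorname{Var}\phi\le\langle|\nabla\phi|^2\rangle$ (Poincaré).
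* For its components $\zeta_t$, one has $\Pr(|\zeta_t|<a_t\text{ for all }t)\ge\prod_t\Pr(|\zeta_t|<a_t)$ (Šidák [13]).

Throughout, $s_t$ for $t\ge1$ is regarded as a function of $\zeta$, with $C$ held fixed. It is odd except at ties $h_u=0$, which have probability zero. If $C\ge0$ up to time $t$, then $s_1,\dots,s_{t+1}$ are nondecreasing in $\zeta$, and Pitt's inequality gives $C\ge0$ up to time $t+1$. Hence *$C\ge0$, and every $s_t$ is nondecreasing in $\zeta$.* Note also that $C(0,t)=0$ for $t\ge1$.

Our first tool is a balance equation, in the spirit of the energy functions of threshold networks [14]. For $t\ge1$ let

$$\Delta_t=s_{t+1}-s_t,\qquad\chi_t=\sum_{u=1}^tC(t,u),\qquad E_t=\sum_{u=1}^tC(t,u)^2\le\chi_t\le t.$$

Expand $C(t+1,u)=C(t,u)+\langle\Delta_ts_u\rangle$, and use $\kappa f_t=h_t-\zeta_t$ and $\Delta_th_t\ge0$. This gives

$$E_{t+1}-E_t=1-\frac2\kappa\langle\Delta_t\zeta_t\rangle+\frac2\kappa\langle|\Delta_th_t|\rangle+\sum_{u=1}^t\langle\Delta_ts_u\rangle^2 .\tag6$$

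We have $\langle\Delta_t\zeta_t\rangle\le2\sigma\sqrt{p_t}$, $E_1=1$ and $E_t\le t$. Summing (6) therefore yields

$$\sum_{t=1}^T\langle|\Delta_th_t|\rangle\le2\sigma T,\qquad\sum_{t=1}^T\sum_{u=1}^t\langle\Delta_ts_u\rangle^2\le\frac{4\sigma T}\kappa,\tag7$$

$$E_T\ge T\left(1-\frac{4\sigma}\kappa\sqrt{\bar p_T}\right).\tag8$$

Next we show that a nearly frozen process stays so.

**Lemma 1.** *Suppose that $E_T\ge(1-\varepsilon)T$ with $\varepsilon\le1/50$, and that $\eta_T=\sum_{t\ge T}\Pr(|\zeta_t|\ge\kappa t/4)\le1/20$. Then $\chi_t\ge3t/4$ for all $t\ge T$, and the probability of a flip at some $t\ge T$ is at most $2\varepsilon+\eta_T$.*

*Proof.* Let $V$ be the number of $u\in[1,T]$ with $s_u\ne s_T$. Then $\langle V\rangle=(T-\chi_T)/2\le\varepsilon T/2$, so $\Pr(V>T/4)\le2\varepsilon$.

Let $r_t$ be the probability that $s$ is not constant on $[T,t]$, and suppose that $r_t\le1/10$. We have $C(t,u)\ge C(T,u)-2r_t$ for $u\le T$, and $C(t,u)\ge1-2r_t$ for $T\le u\le t$. Hence $\chi_t\ge3t/4$.

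If $s$ is constant on $[T,t]$ and $V\le T/4$, then $s_tf_t\ge\chi_t-2V\ge t/4$. A flip at $t$ then requires $|\zeta_t|\ge\kappa t/4$. By induction, $r_{t+1}\le2\varepsilon+\eta_T<1/10$. ∎

Since $\eta_T\to0$, Lemma 1 and (8) show that

$$\bar p_T\to0\quad\Longrightarrow\quad\text{the process is frozen.}\tag9$$

It remains to prove that flips become rare. A static field will keep $C$ bounded below, but this is not enough by itself. A neuron whose past is balanced may have a small $f_t$, and at $D=0$ there is no independent noise to unbalance it.

We therefore introduce the *margin*

$$X_t(\zeta)=-\inf\{x\in\mathbb R:\ s_t(\zeta+x)=1\},\qquad t\ge1,$$

where $\zeta+x$ means that $x$ is added to all components. Thus $s_t(\zeta+x)=\operatorname{sgn}(X_t+x)$ whenever $X_t+x\ne0$. The margin is odd, because ties occur for only finitely many $x$. It is nondecreasing in $\zeta$ and satisfies $X_t(\zeta+x)=X_t(\zeta)+x$. Consequently

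$$|X_t(\zeta)-X_t(\tilde\zeta)|\le\max_{u<t}|\zeta_u-\tilde\zeta_u| .$$

Writing $\zeta$ as a linear image of a standard Gaussian vector, we see that *$X_t$ is $\sigma$-Lipschitz in that vector, for every $t$ and $\kappa$.*

The idea of the next lemma is as follows. A neuron whose margin is often small is very sensitive to a shift of its field, so its flips are expensive in the first bound of (7). A neuron whose margin stays large must share its trajectory with many other neurons, so its flips are expensive in the second.

**Lemma 2.** *Suppose that, for some $c>0$,*

**(H)** *$C(t,u)\ge c$ for all $t,u\ge1$, and $\zeta_t=b+z_t$, where $b$ is a centered Gaussian of variance at least $c$, independent of the Gaussian process $z$.*

*Then for every $\varepsilon>0$ there is $A=A(c,\sigma,\varepsilon)$ such that $\bar p_T\le\varepsilon$ for all $T\ge A(1+1/\kappa)$.*

*Proof.* Fix $\gamma>0$, $\mu\in(0,1)$ and positive integers $\ell,m,n$. Since $X_t=b+X_t(z)$, the margin has a density bounded by $(2\pi c)^{-1/2}$, and we may ignore the events $X_t\in\{0,\pm\gamma\}$. Call a time $u$ *marginal* if $|X_u|<\gamma$. This has probability at most $\gamma/\sqrt c$. Let $\tau\le\infty$ be the $2n$-th marginal time. We count the flips in $[1,T]$ in two groups.

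*Flips at $t\ge\tau$.* At least $n$ of the first $2n$ marginal times have margins of the same sign. Suppose it is positive; the other case is symmetric. Consider a flip to $s_{t+1}=1$ with $t\ge\tau$ and $t+1$ not marginal. Then $X_{t+1}>\gamma$, so $h_t(\zeta-\gamma)\ge0$.

Passing from $\zeta-\gamma$ to $\zeta$ lowers no spin, and it raises the spins at those $n$ marginal times from $-1$ to $1$. Hence $h_t(\zeta)\ge2\kappa cn$, that is, $|\Delta_th_t|\ge4\kappa cn$. Upward and downward flips alternate. By (7), the expected number of flips in $[\tau,T]$ is therefore at most

$$1+2\left(\frac{\gamma T}{\sqrt c}+\frac{\sigma T}{2\kappa cn}\right).\tag{10}$$

*Flips at $t<\tau$.* Cut $[1,T]$ into blocks of length $\ell$ and a shorter remainder. Call a block $\Lambda$ *early* if $\tau>\max\Lambda+1$. At most $\ell$ times $t<\tau$ in $[1,T]$ lie outside the early blocks.

Fix a block $\Lambda$. Sample $t_1,\dots,t_m$ uniformly from it, independently of each other and of $\zeta$. Let $I$ be the set of all the times $t_k$ and $t_k+1$, and let $\Phi$ be the fraction of indices $k$ with a flip at $t_k$. The average of $\Phi$ over the sample is the fraction of flips in $\Lambda$. If $\Lambda$ is early, then $I$ contains a marginal time with probability at most $4mn/\ell$.

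For a fixed sample, the values $w=(s_t)_{t\in I}$ divide the probability space into cells, of probabilities $\mu_w$. The function $\phi_w=\min_{t\in I}(w_tX_t)_+$ is $\sigma$-Lipschitz. Both it and its gradient vanish almost everywhere outside the cell $w$. Jensen's inequality on that cell, followed by Gross's inequality, gives

$$\langle\phi_w^2\rangle\ln\frac1{\mu_w}\le\langle\phi_w^2\ln\phi_w^2\rangle-\langle\phi_w^2\rangle\ln\langle\phi_w^2\rangle\le2\sigma^2\mu_w .$$

Summing over $w$, we obtain a bound that does not depend on the size of $I$:

$$\Pr\left(I\text{ has no marginal time, and }\mu_w<\mu\right)\le\frac{2\sigma^2}{\gamma^2\ln(1/\mu)}.\tag{11}$$

To treat the cells with $\mu_w\ge\mu$, put $G(t,u)=\langle\Delta_t\Delta_u\rangle$. For $u<t$ we have $G(t,u)=\langle\Delta_ts_{u+1}\rangle-\langle\Delta_ts_u\rangle$. So (7) gives

$$\sum_{t,u=1}^TG(t,u)^2\le16T+8\cdot\frac{4\sigma T}\kappa=16T\left(1+\frac{2\sigma}\kappa\right).$$

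Let $\hat G$ be the matrix with entries $G(t_j,t_k)$, and let $\|\hat G\|_2$ be its Hilbert–Schmidt norm. The sample average of $\|\hat G\|_2^2$ is at most $16m+16m^2T(1+2\sigma/\kappa)/\ell^2$.

On a given cell the vector $e=(\Delta_{t_k})_k$ is constant, with $|e|^2=4m\Phi$. Keeping only that cell in the expectation, we find

$$\mu_w|e|^4\le\Big\langle\Big(\sum_ke_k\Delta_{t_k}\Big)^2\Big\rangle\le\|\hat G\|_2\,|e|^2 .$$

Thus $\Phi\le\|\hat G\|_2/(4m\mu)$ on every cell with $\mu_w\ge\mu$.

We average over the sample, sum over the blocks, and add (10). The result is

$$\bar p_T\le\frac{1+\ell}T+\frac{2\gamma}{\sqrt c}+\frac\sigma{\kappa cn}+\frac{4mn}\ell+\frac{2\sigma^2}{\gamma^2\ln(1/\mu)}+\frac1\mu\sqrt{\frac1m+\frac{(1+2\sigma/\kappa)T}{\ell^2}} .$$

Choose

$$\gamma=\varepsilon\sqrt c,\quad\mu=e^{-\sigma^2/(\gamma^2\varepsilon)},\quad m=\lceil(\mu\varepsilon)^{-2}\rceil,\quad n=\lceil\sigma/(\kappa c\varepsilon)\rceil,\quad\ell=\lceil\varepsilon T\rceil.$$

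The right side is then at most $10\varepsilon$ as soon as $T/(1+1/\kappa)$ exceeds a constant depending only on $c,\sigma,\varepsilon$. Rescaling $\varepsilon$ proves the lemma. ∎

*Proof of Theorem 1.* Write $\zeta=b+z$, where $b$ has variance $B$ and $z$ has the nonnegative covariance $C(t,u)+D\delta_{tu}$. The variable $X_t(z)$ is symmetric, and its variance is at most $\sigma^2$ by Poincaré's inequality. Hence $\langle s_t\,|\,b\rangle$ has the sign of $b$, and by Chebyshev's inequality its modulus is at least $3/4$ when $|b|\ge2\sigma$. Pitt's inequality at fixed $b$ now gives

$$C(t,u)\ge\big\langle\langle s_t|b\rangle\langle s_u|b\rangle\big\rangle\ge\tfrac9{16}\Pr(|b|\ge2\sigma)>0 .$$

So (H) holds with a constant $c$ that does not depend on $\kappa$. Lemma 2 gives the bound on $\bar p_T$, and (9) gives freezing.

For the damage, note that $\langle(\zeta_t-\zeta'_t)^2\rangle=4d_t$, and that $s_{t+1}$ is an almost surely continuous function of $\zeta_0,\dots,\zeta_t$. By induction, $d_t\to0$ as $d_0\to0$ at each fixed $t$. Also

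$$\sup_td_t\le\sum_{t\le T}d_t+2\Pr(\text{a flip at some }t\ge T).\tag{12}$$

Let $d_0\to0$ and then $T\to\infty$.

Finally, the correlation coefficient of $\zeta_t$ and $\zeta_{t+1}$ is at most $1-2p_t/\sigma^2$, and $|f_t|\le t$. Since $\arccos(1-x)\ge\sqrt{2x}$,

$$p_{t+1}\ge\Pr(\zeta_t\zeta_{t+1}<0)-2\Pr\big(|\zeta_t|\le\kappa(t+1)\big)\ge\frac{2\sqrt{p_t}}{\pi\sigma}-\frac{1.6\,\kappa(t+1)}\sigma .$$

Starting from $p_0=1/2$, this preserves $p_t\ge1/(10\sigma^2)$ as long as $t\le1/(16\sigma\kappa)$. ∎

We next remove the static field. Weak learning then fails to stop the chaos, and Lemma 2 shows that the flip rate cannot go to zero continuously as $\kappa$ varies.

**Theorem 3.** *Let $B=0$, $D\ge0$ and $0<\kappa<\infty$, and consider the process (3).*

*(a) If $\kappa\le0.003\,\sigma$, then $C(t,u)\le0.02\cdot2^{-|t-u|}$ for $t\ne u$, and $d_{t+1}\ge\sqrt{d_t}/(10\sigma)$. In particular, $\liminf_td_t\ge1/(100\sigma^2)$ for every $d_0>0$.*

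*(b) If $\kappa>\sigma\sqrt{8/\pi}$, the process is frozen.*

*(c) There is an absolute constant $p_*>0$ such that, for every $\kappa$, either the process is frozen or $\liminf_T\bar p_T\ge p_*$.*

*Proof.* Part (a) is proved in the Appendix. For the other parts we first show that *$\liminf_t\chi_t/t>0$ implies freezing.* The point is that the network then generates a static field of its own.

Since $\chi_t\ge1$ and $\chi_t$ grows linearly, Šidák's inequality gives

$$\nu=\Pr(|\zeta_t|<\kappa\chi_t\text{ for all }t\ge1)>0 .$$

On this event $s_t=s_1$ for all $t\ge1$, whatever the value of $s_1$. The variable $\zeta_0$ is independent of the other $\zeta_t$, and it acts only through $s_1$. Let $s^+\ge s^-$ be the trajectories driven by the same $(\zeta_t)_{t\geq1}$ with $s_1=\pm1$. By symmetry,

$$\langle s_t^+\rangle=-\langle s_t^-\rangle=\tfrac12\langle s_t^+-s_t^-\rangle\ge\nu .$$

Pitt's inequality at fixed $s_1$ yields $C(t,u)\ge\nu^2$ for $t,u\ge1$. Moreover, for any finitely many real numbers $a_t$,

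$$\Big\langle\Big(\sum_{t\ge0}a_t\zeta_t\Big)^2\Big\rangle\ge a_0^2+\Big\langle\Big(\sum_{t\ge1}a_ts_t\Big)^2\Big\rangle\ge a_0^2+\nu\Big(\sum_{t\ge1}a_t\Big)^2\ge\frac\nu2\Big(\sum_{t\ge0}a_t\Big)^2 .$$

The covariance of $\zeta$ therefore remains positive semidefinite when the constant $\nu/2$ is subtracted from it. So $\zeta$ can be realized as $b+z$ with $\langle b^2\rangle=\nu/2$. Thus (H) holds, and Lemma 2 and (9) give freezing.

For (b), Pitt's inequality gives $\langle s_t\zeta_t\rangle\ge0$. Hence $\langle\Delta_t\zeta_t\rangle\le\langle|\zeta_t|\rangle=\sigma\sqrt{2/\pi}$. By (6), $E_t$ grows linearly, and so does $\chi_t\ge E_t$.

For (c), suppose that $\liminf\bar p_T<(\kappa/200\sigma)^2$. By (8), Lemma 1 applies for some $T$. Then $\chi_t\ge3t/4$ for $t\ge T$, and the process is frozen. If $\kappa\le0.003\,\sigma$, part (a) gives $p_t\ge0.49$. We may therefore take $p_*=(0.003/200)^2$. ∎

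In summary, damage spreading in the model of [10] is decided at learning rates of order $K^{-1/2}$. In the limiting dynamics, any static field freezes every neuron for every $\kappa>0$, whereas fields redrawn at each step allow a chaotic phase, from which the flip rate can reach zero only by a jump. The constants in Theorem 3 are not sharp, and we have not shown that the two phases at $B=0$ are separated by a single value of $\kappa$. Two further questions remain open: whether the chaotic phase persists for all times at finite $K$, and whether static fields freeze the network when $q\ll K^{-1/2}$.

## Appendix

*The limiting process.* We use the tree argument of [2]. Up to a fixed time $t$, a neuron depends on $O(K^t)$ sites, and under (2) they form a tree with probability tending to one. On the tree, the input trajectories $s_\alpha$, $\alpha=1,\dots,K$, of the root are independent and identically distributed. They are also independent of the root's initial state, initial synapses, overwriting times and fields.

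Let $\theta_\alpha(t)$ be the last time in $[1,t]$ at which synapse $\alpha$ was overwritten, with $\theta_\alpha(t)=0$ if there is none. The field of the root is exactly

$$h(t)=b+\xi(t)+\frac1{\sqrt K}\sum_{\alpha:\,\theta_\alpha(t)=0}J_\alpha(0)s_\alpha(t)+\sum_{u=1}^ts(u)\,\frac1{\sqrt K}\sum_{\alpha:\,\theta_\alpha(t)=u}s_\alpha(u)s_\alpha(t).$$

Assume that the law of a trajectory converges up to time $t$, and that $\kappa<\infty$, so that $q\to0$. By the central limit theorem, the first sums at times $0,\dots,t$ converge jointly to a Gaussian vector with covariance $C$. The coefficient of $s(u)$ has mean

$$q\sqrt K(1-q)^{t-u}\langle s_\alpha(u)s_\alpha(t)\rangle\to\kappa C(t,u)$$

and variance at most $q$. The trajectory up to time $t+1$ is a function of these finitely many variables. This function is continuous almost surely in the limit, because $\zeta_u$ has a density and $f_u$ takes finitely many values. This proves (3) by induction.

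The same argument applies to the pair of replicas, whose first sums contain the same signs $J_\alpha(0)$. The first step involves no learning, so (5) holds at $t=0$ for every $q$.

*Proof of Theorem 2.* Fix integers $1\le T_0\le T$. If $\kappa=\infty$, take $T_0=T=1$. Put

$$\rho_t=K[1-(1-q)^t],\qquad T_1=\lceil3/q\rceil .$$

For large $K$ we have $T\le T_1$. Let $S_t$ be the set of neurons that are not constant on $[T_0,t]$. Let $O_i$ count the synapses of $i$ overwritten before time $T_0$. Call $i$ *exceptional* if $2O_i+\sqrt K|b_i|\ge\rho_T/2$. By Markov's inequality this has probability at most $(4\rho_{T_0-1}+2\sqrt{BK})/\rho_T$.

Fix a configuration $s$ and a set $S$ with $|S|\le N/10$. We give each synapse $j\to i$ a score $\pm1$, and we call $i$ *weak* if its total score is too low. The scores are independent, so Hoeffding's inequality [15] applies: a sum of $K$ of them falls below its mean by $a$ with probability at most $e^{-a^2/2K}$.

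For $T\le t<T_1$, a synapse not yet overwritten at time $t$ scores $s_iJ_{ij}(0)s_j$. An overwritten one scores $+1$ if $j\notin S$ and $-1$ if $j\in S$. The mean total is at least $0.8\rho_t$, and $i$ is weak if its total is below $\rho_t/2$. This has probability at most $e^{-\rho_t^2/25K}$. Take a union bound over $s$, $S$ and the set of weak neurons. Except with probability $8^Ne^{-3N}$, fewer than $75NK/\rho_t^2$ neurons are weak, for all $(s,S)$ at once.

For $t\ge T_1$, a synapse scores $+1$ if it has been overwritten by time $T_1$ and $j\notin S$, and it scores $-1$ otherwise. The mean total is at least $0.7K$, and $i$ is weak if its total is below $K/2$. This has probability at most $e^{-K/50}$. Except with probability $4^Ne^{-2N}$, fewer than $100N/K$ neurons are weak, for all $S$ at once. This last set of weak neurons does not depend on $t$ or $s$, and it increases with $S$.

Since $T_1=O(\sqrt K)$, all these bounds hold together with probability tending to one. We apply them with $s=s(t)$ and $S=S_t$. For $i\notin S_t$, the product $s_i(t)J_{ij}(t)s_j(t)$ is at least the score of the synapse, unless that synapse was overwritten before $T_0$. Hence $s_i(t)h_i(t)>0$, and $i$ does not flip, unless it is weak or exceptional.

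Now $\rho_t\ge0.3\,qKt$ for $t<T_1$. Induction on $t$ therefore shows that $|S_t|/N\le\Xi$ for all $t$, provided that $\Xi\le1/10$, where

$$\Xi=\frac{|S_T|+\#\{\text{exceptional neurons}\}}N+\frac{1700}{q^2KT}+\frac{100}K .$$

Thus $\varphi_{T_0}\le10\langle\Xi\rangle+o(1)$.

If $\kappa=\infty$, then $S_1$ is empty and $\rho_0=0$, so $\langle\Xi\rangle\to0$. This proves (b). If $\kappa<\infty$, let $K\to\infty$ and then $T\to\infty$. We find that $\limsup_K\varphi_{T_0}$ is at most ten times the probability that (3) flips at some $t\ge T_0$, which proves (a). In both cases

$$\langle\sup_td_t^N\rangle\le\sum_{t\le T_0}\langle d^N_t\rangle+2\varphi_{T_0},$$

and the statement on the damage follows as in (12).

For $\kappa=\infty$ and $D>0$, the same proof works up to any fixed time $t_*$, with $\max_{t\le t_*}|b_i+\xi_i(t)|$ in place of $|b_i|$. So at fixed $q$ the damage stops after one step on every fixed time interval, even if the fields are redrawn.

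*Proof of Theorem 3(a).* For matrices indexed by $0,\dots,n$, define

$$\|M\|=\sum_j2^{|j|}\max_t|M(t,t-j)| .$$

This norm is submultiplicative, invariant under transposition, and monotone in the moduli of the entries. Let $c_n$ be the norm of the strictly lower triangular part of $C$. Then $c_0=0$, and we show that $c_n\le0.02$ implies $c_{n+1}\le0.02$.

Put $z=\zeta/\sigma$, $k=\kappa/\sigma$ and $y_t=s_{t+1}$. Then $f=Ly$, where $L(t,u)=C(t,u+1)$ for $u<t$ and $L(t,u)=0$ otherwise. We have $\|L\|\le2.04$, so $0.8k\|L\|\le0.005$. The covariance $\Sigma$ of $z$ satisfies $\|\Sigma-I\|\le0.04$.

Let $(\alpha z)_t$ be the conditional mean of $z_t$ given $z_0,\dots,z_{t-1}$. For $u<t$ the normal equations read

$$\alpha(t,u)=\Sigma(t,u)-[\alpha(\Sigma-I)](t,u).$$

Hence $\|\alpha\|\le0.021$, and the conditional variance of $z_t$ is at least $1-0.021\cdot0.02>0.999$. The conditional mean of $y_t$ is therefore $\psi_t((\alpha z)_t+k(Ly)_t)$, where $0\le\psi_t'\le0.8$.

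We now use a comparison device of Newman [16]. Let $|\alpha|$ be the matrix of moduli. The function $0.8(|\alpha|z+kLy)_t-\psi_t((\alpha z)_t+k(Ly)_t)$ is nondecreasing in $z$. By Pitt's inequality, every centered nondecreasing function $Z$ of $z_0,\dots,z_{t-1}$ satisfies

$$0\le\langle y_tZ\rangle\le0.8\,\big\langle(|\alpha|z+kLy)_t\,Z\big\rangle .\tag{13}$$

Let $M(t,u)=\langle y_tz_u\rangle\ge0$. Its diagonal entries are at most $0.8$. Above the diagonal, $M=M\alpha^{\mathsf T}$. Below the diagonal, (13) with $Z=z_u$ gives $M\le0.8(|\alpha|\Sigma+kLM)$. Thus

$$\|M\|\le0.8+0.021\|M\|+0.8\cdot0.021\cdot1.04+0.005\|M\|,$$

so that $\|M\|\le0.84$.

Let $Y(t,u)=\langle y_ty_u\rangle=C(t+1,u+1)$. Its strictly lower part has norm $c_{n+1}$. Below the diagonal, (13) with $Z=y_u$ gives $Y\le0.8(|\alpha|M^{\mathsf T}+kLY)$. Therefore

$$c_{n+1}\le0.8\cdot0.021\cdot0.84+0.005(1+2c_{n+1}),$$

whence $c_{n+1}<0.02$. This proves the bound on $C$.

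For the damage, let $R(t,u)=\langle s_ts'_u\rangle$. This matrix is symmetric, because the replicas are exchangeable. The matrix $C-R$ is positive semidefinite, being the covariance of $(s-s')/\sqrt2$. We claim that $R$ is positive semidefinite too, and that $C-R$ has nonnegative entries.

This holds at time $0$, and $R(0,t)=0$ for $t\ge1$. If it holds up to time $n$, write $\zeta=g+r$ and $\zeta'=g+r'$, where $g,r,r'$ are independent Gaussian vectors with covariances $R+DI$, $C-R$ and $C-R$. For $1\le t,u\le n+1$ we then have

$$R(t,u)=\big\langle\langle s_t|g\rangle\langle s_u|g\rangle\big\rangle,\qquad(C-R)(t,u)=\big\langle\operatorname{Cov}(s_t,s_u\,|\,g)\big\rangle\ge0,$$

by Pitt's inequality. This proves the claim.

The processes $x=(\zeta+\zeta')/2$ and $\omega=(\zeta-\zeta')/2$ are independent. The second has nonnegative covariances, and $\langle\omega_t^2\rangle=d_t$. Fix $t$ with $d_t>0$ and write $\omega_u=\lambda_u\omega_t+\tilde\omega_u$, where $\lambda_u\ge0$ and $\tilde\omega$ is independent of $\omega_t$. Put $U=x_t+\kappa f_t(x+\tilde\omega)$, which is also independent of $\omega_t$. By exchangeability and the monotonicity of $f_t$,

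$$d_{t+1}\ge\tfrac12\langle(s_{t+1}-s'_{t+1})\operatorname{sgn}\omega_t\rangle=\langle s_{t+1}\operatorname{sgn}\omega_t\rangle\ge\langle\operatorname{sgn}(U+\omega_t)\operatorname{sgn}\omega_t\rangle=\Pr(|U|<|\omega_t|).$$

The covariance of $x$ is $(C+R)/2+DI$, which dominates half that of $\zeta$ as a quadratic form. So the variance $v^2$ of $x_t$, given its past, lies in $[0.499\sigma^2,\sigma^2]$. Thus $U$ is the sum of a Gaussian of variance $v^2$ and an independent symmetric variable $W$. Since $|f_t|\le1.02$,

$$\langle W^2\rangle\le\left(\sqrt{0.501}+0.0031\right)^2\sigma^2\le0.51\sigma^2 .$$

By Jensen's inequality, the density of $U$ on $[-1,1]$ is at least $(2\pi\sigma^2)^{-1/2}e^{-1.51/0.998}\ge0.08/\sigma$. Finally, $\langle\min(|\omega_t|,1)\rangle\ge0.63\sqrt{d_t}$. Therefore

$$d_{t+1}\ge\frac{0.16\cdot0.63}{\sigma}\sqrt{d_t}\ge\frac{\sqrt{d_t}}{10\sigma}.\qquad∎$$
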